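# A Short Proof of the Rate for Kernel Estimation of Trend in SDEs with Delay Driven by Fractional Brownian Motion with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Prakasa Rao (2021) estimated the trend of a stochastic differential equation with delay and small fractional noise by a kernel centred at a hitting time, and gave the bound $C\epsilon^{4/(3-H)}$ for the mean squared error. We give a short proof of this bound. The error is estimated along each path for all positions of the centre at once, and the hitting time is inserted afterwards.

**Keywords and phrases:** Trend estimation; Delay equation; Kernel estimator; Hitting time; Fractional Brownian motion.

**AMS Subject classification (2010):** Primary 62M09, Secondary 60G22.

## 1 Introduction

Kutoyants (2019) considered kernel estimation of the trend $S$ in the stochastic differential equation (SDE) with delay
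$$dX_t=S(t,X_{t-\tau})\,dt+\epsilon\,dW_t,$$
where $W$ is a Wiener process and $\epsilon\to0$. Mishra and Prakasa Rao (2011) treated equations without delay driven by a fractional Brownian motion (fBm) of Hurst index $H$. Prakasa Rao (2021) combined the two features. His kernel is centred at the time when the delayed path first reaches a given level, and his Theorem 3.1 bounds the mean squared error by $C\epsilon^{4/(3-H)}$.

That proof is the only one we know for $H\ne1/2$. It splits the sample space according to whether the hitting time lies near an end of the observation interval. On one part it expands the trend about the hitting time and estimates four terms. On the other it uses a fourth moment bound for the estimator. It quotes three inequalities for fBm: the maximal inequality of Novikov and Valkeila (1999), a Gaussian tail bound for the supremum, and the moment inequality of Mémin et al. (2001). The last of these concerns nonrandom integrands. Here the integrand depends on the noise through the hitting time, so that step needs a further argument.

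We use two observations instead. First, if the trend is extended by zero, a Taylor bound about the *nonrandom* target time holds on the whole line. The ends of the interval then need no separate treatment. Second, the hitting time misses its target by $O(\epsilon)$, and $\epsilon$ is smaller than the *square* of the bandwidth. Kolmogorov's continuity theorem therefore lets us replace the hitting time by its target in the noise term. This one theorem takes the place of the three quoted inequalities and also supplies the missing argument.

The Gronwall comparison, and the use of a positive trend to locate the hitting time, come from the earlier proof and are proved again below. Replacing a random time by a nonrandom one through a modulus of continuity is a classical device, going back to Anscombe (1952).

Prakasa Rao (2021) does not specify a range for $H$, but his proof requires $H\ge1/2$ and $\tau>0$. Section 3 covers this whole range, with no added condition on the trend or the kernel, and also covers $\tau=0$ for $H>1/2$. For $H<1/2$ a bounded kernel need not be integrable with respect to the noise. Section 4, which is not used in Section 3, shows that for $\tau>0$ the bound holds whenever the kernel is integrable.

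## 2 Preliminaries

Let $0\le\tau<T$ and let $W^H$ be a standard fBm. The observed process and its noiseless counterpart solve, on $[0,T]$,
$$dX_t=S(t,X_{t-\tau})\,dt+\epsilon\,dW^H_t,\tag{2.1}$$
$$dx_t=S(t,x_{t-\tau})\,dt,\tag{2.2}$$
with $X_s=x_s=x_0$ for $s\le0$. Given a level $x$, the quantity to be estimated is $S(t_x,x)$, where $x_{t_x-\tau}=x$.

We write $\|\cdot\|_p$ for the norm of $L_p(\Omega)$ and $\chi_J$ for the indicator of $J$. Two standard facts will be used.

If $H>1/2$, the Wiener integrals of bounded measurable nonrandom functions on $[0,T]$ are centred and jointly Gaussian, with
$$E\Big(\int g\,dW^H\Big)^2=H(2H-1)\iint g(s)g(r)|s-r|^{2H-2}\,ds\,dr\tag{2.3}$$
(cf. Pipiras and Taqqu (2000)). For the indicator of an interval $J$, the right side equals $|J|^{2H}$.

The second fact is Kolmogorov's continuity theorem (cf. Friz and Victoir (2010), Appendix A). Let $Y$ be a centred Gaussian process on $[0,T]$ with $\|Y(v)-Y(t)\|_2\le A|v-t|^\gamma$, where $0<\gamma\le1$. Then $Y$ has a continuous version, and there is a random variable $K$ such that
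$$|Y(v)-Y(t)|\le AK|v-t|^{\gamma/2}\ \text{ for all }t,v\in[0,T],\qquad \|K\|_4\le C(\gamma,T).\tag{2.4}$$

## 3 Main Results

The hypotheses are those of Prakasa Rao (2021).

$(C_1)$ The infimum $\alpha$ of $S$ over $[0,T]\times\mathbb R$ is positive.

$(C_2)$ The partial derivatives of $S$ of orders one and two are continuous and bounded.

$(C_3)$ Both $\tau$ and $H$ are given.

The kernel $G$ is bounded and measurable, vanishes outside $(-1,1)$, and satisfies $\int G(u)\,du=1$ and $\int uG(u)\,du=0$.

Put $\hat x=x_0+(T-\tau)\alpha$ and fix $x\in(x_0,\hat x)$. The solution of (2.2) has slope at least $\alpha$ on $[0,T]$. Hence $x_{T-\tau}\ge\hat x$, and $t_x$ is a uniquely determined point of $(\tau,T)$. Its empirical counterpart is
$$\hat t=\inf\{t\in(\tau,T]:X_{t-\tau}\ge x\},$$
with $\hat t=T-\tau$ if this set is empty.

For a bandwidth $\phi$ and $t\in[0,T]$, let $g_t(s)=G((s-t)/\phi)\chi_{[0,T]}(s)$ and
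$$D(t)=\frac1\phi\int_0^T g_t(s)S(s,X_{s-\tau})\,ds,\qquad N(t)=\int_0^T g_t(s)\,dW^H_s.$$
The estimator is
$$S_\epsilon=\frac1\phi\int_0^TG\Big(\frac{s-\hat t}{\phi}\Big)dX_s=D(\hat t)+\frac\epsilon\phi N(\hat t).\tag{3.1}$$

For $H>1/2$, $N(\hat t)$ is the value at $\hat t$ of the continuous version of $N$, which exists by (2.4) and the lemma below. If $G$ has bounded variation, this is the pathwise Stieltjes integral, since that integral is continuous in $t$. For $H=1/2$ the integral is taken in Itô's sense, as explained at the end of the proof of the theorem. Constants $C$ may depend on $S,G,H,T,\tau,x_0$ and $x$, but never on $\epsilon$ or $\phi$.

**Lemma 3.1:** *Let $H>1/2$ and $\gamma=H-1/2$. For $t,v\in[0,T]$,*
$$\|N(t)\|_2\le C\phi^H,\qquad \|N(v)-N(t)\|_2\le C\phi^{H-\gamma}|v-t|^\gamma.\tag{3.2}$$

**Proof:** Since $|g_t|\le C\chi_{[t-\phi,t+\phi]}$, the first bound follows from (2.3).

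For the second, let $h=v-t>0$, fix $r\in[0,T]$, and put $k(s)=|s-r|^{2H-2}\chi_{[0,T]}(s)$. Moving the shift from $G$ to $k$ gives
$$\Big|\int(g_v-g_t)(s)|s-r|^{2H-2}ds\Big|\le C\int_{\mathbb R}|k(s+h)-k(s)|\,ds\le C\int_{r-h}^{r+h}k(s)\,ds\le Ch^{2H-1}.$$
The middle inequality holds because $k$ is monotone on each side of $r$, so the integrals over $s<r-h$ and $s>r$ telescope. Since $\int|g_v-g_t|\le C\phi$, formula (2.3) yields $E|N(v)-N(t)|^2\le C\phi h^{2H-1}$, as required. ∎

**Theorem 3.1** (Prakasa Rao (2021))**:** *Assume $(C_1)$–$(C_3)$, and let either $H>1/2$, or $H=1/2$ and $\tau>0$. Take $\phi=\epsilon^{1/(3-H)}$. For each $x\in(x_0,\hat x)$ and all sufficiently small $\epsilon$,*
$$E|S_\epsilon-S(t_x,x)|^2\le C\epsilon^{4/(3-H)}.$$
*In particular, $S_\epsilon$ is $L_2$-consistent.*

**Proof:** We have $\epsilon/\phi=\phi^{2-H}$ and, for $\epsilon\le1$, also $\epsilon\le\phi^2$. By (3.1), it suffices to prove that
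$$\|D(\hat t)-S(t_x,x)\|_2\le C\phi^2\qquad\text{and}\qquad\|N(\hat t)\|_2\le C\phi^H.\tag{3.3}$$

*The centre.* The function $m(t)=\sup_{s\le t}|X_s-x_s|$ satisfies
$$m(t)\le C\int_0^tm(s)\,ds+\epsilon\sup_{[0,T]}|W^H|.$$
By Gronwall's lemma, $\delta=m(T)$ is at most $C\epsilon\sup_{[0,T]}|W^H|$. This supremum lies in $L_4$ by (2.4).

If $X$ reaches $x$ by time $T-\tau$, then $X_{\hat t-\tau}=x$, and so $\alpha|\hat t-t_x|\le|x_{\hat t-\tau}-x|\le\delta$. Otherwise $\delta\ge x_{T-\tau}-X_{T-\tau}>\hat x-x$, and so $|\hat t-t_x|\le T\le T\delta/(\hat x-x)$. Thus
$$|\hat t-t_x|\le C\delta\ \text{ on every path},\qquad\|\delta\|_4\le C\epsilon\le C\phi^2.\tag{3.4}$$

*The trend term.* Let $f(s)=S(s,x_{s-\tau})$ on $[0,T]$ and $f(s)=0$ elsewhere, so that $f(t_x)=S(t_x,x)$. The function $f$ is Lipschitz on $[0,T]$. On $(\tau,T)$ its derivative
$$f'(s)=S'_t(s,x_{s-\tau})+S'_x(s,x_{s-\tau})f(s-\tau)$$
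is therefore Lipschitz as well. Hence
$$|f(t_x+h)-f(t_x)-hf'(t_x)|\le Ch^2\qquad\text{for all }h\in\mathbb R.$$
Indeed, near $h=0$ this is Taylor's formula, and away from $0$ it holds because $f$ is bounded.

For $t\in[0,T]$, put $h=t-t_x+\phi u$ and integrate against $G(u)\,du$. The two moment conditions on $G$, together with $|t-t_x|\le T$, give
$$\Big|\int G(u)f(t+\phi u)\,du-f(t_x)\Big|\le C(|t-t_x|+\phi^2).$$
The integral on the left differs from $D(t)$ by at most $C\delta$, since $S$ is Lipschitz. Taking $t=\hat t$ and using (3.4), we get $|D(\hat t)-S(t_x,x)|\le C(\delta+\phi^2)$. The first bound in (3.3) follows.

*The noise term.* Let $H>1/2$. By (3.2) and (2.4), simultaneously for all $t\in[0,T]$,
$$|N(t)-N(t_x)|\le CK\phi^H\Big(\frac{|t-t_x|}{\phi^2}\Big)^{\gamma/2}\le CK\phi^H\Big(1+\frac{|t-t_x|}{\phi^2}\Big).$$
Take $t=\hat t$. The Cauchy–Schwarz inequality, (3.2) and (3.4) give
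$$\|N(\hat t)\|_2\le\|N(t_x)\|_2+C\phi^H\|K\|_4\big(1+\phi^{-2}\|\delta\|_4\big)\le C\phi^H.$$

For $H=1/2$, the setting of Kutoyants (2019), Itô's isometry suffices. Let $\phi\le\tau$ and consider the stopping time $\sigma=\inf\{s\ge0:X_s\ge x\}\wedge(T-\tau)$. The integrand $g_{\sigma+\tau}$ is determined at time $\sigma$ and vanishes on $[0,\sigma]$, so it is predictable. Thus $N(\sigma+\tau)$ and $N(T-\tau)$ are Itô integrals, each with second moment at most $\phi\int G^2$. On every path $\hat t$ is either $\sigma+\tau$ or $T-\tau$. Hence $E[N(\hat t)^2]\le2\phi\int G^2$, and (3.3) is proved. ∎

## 4 Comments

The estimates for the centre and the trend term hold for every $H\in(0,1)$. To extend the theorem we therefore need only the second bound in (3.3).

Let $H\le1/2$, write $\tilde g$ for the Fourier transform of $g$, and put
$$|g|_H^2=c_H\int|\tilde g(\xi)|^2|\xi|^{1-2H}d\xi,$$
with $c_H$ chosen so that $|\chi_{[0,1]}|_H=1$. We use the following known facts about the Sobolev space of order $1/2-H$, which consists of those $g\in L_2(\mathbb R)$ with $|g|_H<\infty$.

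(i) Step functions are dense in this space. A bounded function $g$ with compact support has a Wiener integral exactly when it belongs to the space, and the variance is then $|g|_H^2$ (cf. Pipiras and Taqqu (2000)).

(ii) For every interval $J$ we have $|g\chi_J|_H\le C|g|_H$, with $C$ depending only on $H$. This is the scale invariant form of the multiplier theorem for half-lines in Strichartz (1967).

By (i), the estimator can be defined only if $|G|_H<\infty$. In that case (ii) and scaling give
$$\|N(t)\|_2=|g_t|_H\le C\phi^H|G|_H,\qquad t\in[0,T].\tag{4.1}$$

**Remarks 4.1:** *Theorem 3.1 holds for $H\le1/2$ and every $\tau\ge0$ if $|G|_{H-\gamma}<\infty$ for some $\gamma\in(0,H)$.*

Every kernel of bounded variation has this property, since then $|\tilde G(\xi)|\le C/(1+|\xi|)$. To prove the assertion, combine (ii) with $|e^{ih\xi}-1|\le2|h\xi|^\gamma$ to get
$$\|N(v)-N(t)\|_2\le C|v-t|^\gamma\,|G(\cdot/\phi)|_{H-\gamma}=C\phi^{H-\gamma}|v-t|^\gamma|G|_{H-\gamma}.$$
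So (3.2) holds, and the proof given for $H>1/2$ applies unchanged.

**Remarks 4.2:** *If $\tau>0$, Theorem 3.1 holds for $H<1/2$ under the necessary condition $|G|_H<\infty$ alone.*

We split the noise into a smooth part due to the past and an independent remainder, as in Hairer (2005) and Hairer and Li (2020, Section 3). Let $\phi\le\min(1,\tau/2)$ and $a=H-1/2$. Following Mandelbrot and Van Ness (1968), write
$$W_t^H=c\int_{\mathbb R}[(t-r)_+^a-(-r)_+^a]\,dB_r$$
with a two-sided Wiener process $B$. For $s>0$ and $\sigma$ as above,
$$dW^H_{\sigma+s}=dR_s+p(s)\,ds,$$
where
$$R_s=c\int_0^s(s-y)^a\,dB_{\sigma+y},\qquad p(s)=ca(1-a)\int_0^\infty(s+y)^{a-2}(B_\sigma-B_{\sigma-y})\,dy.$$
For nonrandom $\sigma$, this follows by splitting the integral at $\sigma$ and integrating by parts. Once $R_s$ is also integrated by parts, all terms are pathwise continuous in $\sigma$, so the identity holds for random $\sigma$ too.

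By Doob's inequality, $\|B_\sigma-B_{\sigma-y}\|_2\le2\big\|\sup_{[-y,T]}|B|\big\|_2\le C(1+y)^{1/2}$. Hence $\big\|\sup_{s\ge\tau/2}|p(s)|\big\|_2\le C$.

By the strong Markov property, $R$ is independent of $\sigma$ and has the same law as for $\sigma=0$. In the latter case $R$ and $p$ are independent and centred. Therefore $\|\int g\,dR\|_2\le|g|_H$ for every nonrandom step function $g$ supported in $(0,\infty)$.

Now let $G$ be any step function supported in $[-1,1]$, so that $N$ is defined pathwise. The function $s\mapsto g_{\sigma+\tau}(\sigma+s)$ vanishes for $s<\tau/2$. Conditioning on $\sigma$ in the integral against $R$ and using (4.1), we obtain
$$\|N(\hat t)\|_2\le\|N(\sigma+\tau)\|_2+\|N(T-\tau)\|_2\le C\phi^H|G|_H+C\phi\int|G|,$$
with $C$ independent of $G$. By (i) and (ii), the linear map $G\mapsto N(\hat t)$ extends by continuity to all kernels with $|G|_H<\infty$. This defines the integral and, since $\phi\le\phi^H$, proves (3.3).

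Thus, for a positive delay, the theorem holds for every $H\in(0,1)$ and every kernel of Section 3 that has a Wiener integral. We make no claim when $\tau=0$, $H\le1/2$ and $G$ fails the condition of Remarks 4.1. None of the constructions above defines the estimator in that case, and the proof in Prakasa Rao (2021) does not treat it either.
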